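\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bO}{\bar{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\qed{ \rule{.08in}{.08in}}

\title{\LARGE \bf The Exact Optimal Error of Distributed Subgradient Methods\\ for Every Order of Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines the smallest dimension-free error that any algorithm can guarantee in distributed nonsmooth convex optimization when each agent computes and communicates in its own arbitrary order over time-varying directed graphs. It is shown that, for every such schedule, this error equals the value of an explicit semidefinite program and is approached by linear algorithms with fixed coefficients. Consequences include a necessary and sufficient condition on the order of operations for the rate $O(1/\sqrt T)$, and the exact asymptotic constant for periodic schedules.
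\end{abstract}

\section{Introduction}

The distributed subgradient method of Nedi\'c and Ozdaglar \cite{no} and its push-sum version \cite{nedic} alternate between a local computation and an exchange with neighbors. This paper studies how the attainable accuracy depends on the order in which the agents carry out these operations. The setting is as follows.

There are $n$ agents, indexed by $\mathcal V=\{1,\ldots,n\}$. At time $t$, agent $j$ can send a message to agent $i$ if $(j,i)$ is an arc of a directed graph $\mathbb G(t)$ on $\mathcal V$. Each $\mathbb G(t)$ contains all self-arcs, and no connectivity is assumed. The agents wish to minimize
$$f(z)=\frac1n\sum_{i=1}^n f_i(z),$$
where $f_i:\R^d\to\R$ is convex, is Lipschitz with constant $G_i>0$ in the 2-norm $\|\cdot\|$, and can be evaluated by agent $i$ alone. We suppose that $f$ has a minimizer $z^*$ with $\|z^*\|\le R$.

For a single agent with $T$ subgradient evaluations, the optimal error is exactly $G_1R/\sqrt{T+1}$ \cite{kelley}. For networks, optimal rates are known up to constant factors. Accuracy $\varepsilon$ can be reached with $O(1/\varepsilon)$ communication rounds and $O(1/\varepsilon^2)$ evaluations per agent \cite{lan,scaman}. Matching lower bounds hold on suitably chosen fixed \cite{arjevani,scaman} and time-varying \cite{kovalev} undirected graphs, and related bounds for proximal operations are given in \cite{ws}. These bounds count the operations, and the algorithms attaining them prescribe one order for all agents. Irregular patterns of computation have been studied for stochastic optimization, through dependency graphs whose queries all address one objective \cite{graph} and through unequal computation and communication times \cite{tyurin}. Semidefinite programs can evaluate the worst case of a given distributed algorithm \cite{colla}, but optimizing over algorithms is in general a nonconvex problem \cite{bnb}.

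Lin and Liu \cite{source} proposed that each agent choose its own order of operations. They proved that the rate $O(1/\sqrt T)$ survives if, in every iteration, each agent freely places its subgradient step before or after its push-sum step. This raises three questions. How far can the order be disturbed before the rate is lost? Can a heterogeneous order be better than a common one? What is the best accuracy that a given order permits?

This paper answers the last question exactly, for every order, graph sequence, and finite horizon, and derives answers to the other two. The proofs build on three known ideas. Multipliers of orthogonality constraints are turned into stepsizes, as Drori and Taylor \cite{dt} did for a single function. Hard instances are randomly rotated maxima of affine functions, as in \cite{nemirovski,graph}. One lemma is a form of the duality for Lov\'asz's theta function \cite{lovasz} on comparability graphs. The new step is a system of orthogonality constraints for a sum of functions and a partial order, which an algorithm can enforce and a hard instance can realize.

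\section{Orders of Operations and Schedules}

The algorithm in \cite{source} has the form
\begin{align}
x_i(t+1)=\;&\sum_{j} w_{ij}(t)\big[x_j(t)-\alpha(t)\sigma_j(t)g_j(t)\big]\nonumber\\
&-\alpha(t)\big(1-\sigma_i(t)\big)g_i(t),\label{eq:x}\\
y_i(t+1)=\;&\sum_j w_{ij}(t)y_j(t).\label{eq:y}
\end{align}
Here $g_i(t)$ is a subgradient of $f_i$ at $x_i(t)/y_i(t)$, $\alpha(t)$ is a stepsize, $\sigma_i(t)\in\{0,1\}$ selects the order, and $W(t)=[w_{ij}(t)]$ is a column stochastic matrix supported on $\mathbb G(t)$.\footnote{That is, $W(t)$ is nonnegative, each of its columns sums to one, and $w_{ij}(t)=0$ unless $(j,i)$ is an arc. We allow zero weights on arcs.} Every agent still evaluates exactly one subgradient per time step. We now remove this restriction.

At each time $t\in\{0,\ldots,T-1\}$, let agent $i$ perform $m_i(t)\ge0$ local operations in succession, after which messages travel along the arcs of $\mathbb G(t)$. There are two kinds of operations. A {\em subgradient operation} takes a point $q$ and sets $x=q$. A {\em proximal operation} takes $q$ and $\gamma>0$ and finds the minimizer $x$ of $f_i(x)+\|x-q\|^2/(2\gamma)$. Either kind returns $x$, $f_i(x)$, and a subgradient $g\in\partial f_i(x)$, which in the proximal case is $g=(q-x)/\gamma$. At time $T$, a designated agent outputs a point $\hat z$. The graphs, the numbers and kinds of operations, and the designated agent form a {\em schedule} $\cS$.

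A {\em walk} is a sequence of agents $v(0),\ldots,v(T)$ in which each $(v(t),v(t+1))$ is an arc of $\mathbb G(t)$. Let $s$ be an operation of agent $i$ at time $t$, and $e$ an operation of agent $j$ at time $t'$. We write $s\prec e$ if $i=j$ and $s$ is performed earlier, or if $t<t'$ and some walk has $v(t)=i$ and $v(t')=j$. This is the usual causal order \cite{lamport}. Operations from which no walk reaches the designated agent at time $T$ cannot affect $\hat z$. Let $\cO$ be the set of all other operations, and $\cO_i$ the set of those in $\cO$ performed by agent $i$.

An {\em algorithm} chooses the input of each $e\in\cO$ as a measurable function of a shared random seed and the results of the operations $s\prec e$. It chooses $\hat z$ as a measurable function of the seed and all results in $\cO$. It may depend on $\cS$, $d$, $R$, and the $G_i$, and its memory and messages are unrestricted. In particular, \eqref{eq:x}--\eqref{eq:y} is an algorithm for the schedule with $m_i(t)=1$, whatever the signals $\sigma_i(t)$ are. The {\em optimal error} of a schedule is
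$$\err(\cS)=\sup_d\;\inf_{\rm algorithms}\;\sup_{f_1,\ldots,f_n}\mathbb E\big[f(\hat z)-f(z^*)\big],$$
where the last supremum also ranges over the rules selecting the returned subgradients. The schedule is fixed first, so the worst functions may depend on it.

\section{Optimal Heterogeneous Subgradient}

The first result needs one concept. Call a set of times $\{a,\ldots,c-1\}$ an {\em $m$-round} if it contains a time $b$ such that
\begin{itemize}
\item every agent performs at least $m$ operations during the times $a,\ldots,b$, and
\item for all $i,j\in\mathcal V$, some walk has $v(b)=i$ and $v(c)=j$.
\end{itemize}
The {\em index} of $\cS$ is the largest integer $h\ge0$ for which $\{0,\ldots,T-1\}$ contains $h$ disjoint $h$-rounds.

\vspace{.05in}

\begin{theorem}\label{thm:index}
Suppose that $n\ge2$, all $G_i=G$, and all operations are subgradient operations. For every schedule with index $h$,
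$$\frac{GR}{5n(h+1)}\le\err(\cS)\le\frac{2GR}{h}.$$
Moreover, one algorithm, which uses $n$, $G$, $R$, and the agents' labels but no advance knowledge of the schedule, has error at most $12GR/h$ on every schedule with $h\ge1$.
\end{theorem}

\vspace{.05in}

Hence, for fixed $n$, the rate $O(1/\sqrt T)$ is attainable if and only if $h=\Omega(\sqrt T)$. For example, let every agent operate once per step, and let the graph be complete at the times $\lceil k^\beta\rceil$, $k=1,2,\ldots$, and have only self-arcs otherwise. For $\beta\ge1$, the index is of order $\min\{\sqrt T,T^{1/\beta}\}$, so the rate survives exactly when $\beta\le2$.

The total numbers of operations do not determine the error. Take two agents that communicate at every step. Let agent~1 operate at every step of the first half of the horizon and once every $\sqrt T$ steps of the second half, and let agent~2 do the reverse. Each evaluates at least $T/2$ subgradients, and their operations alternate on the order of $\sqrt T$ times. Nevertheless $h=\Theta(T^{1/4})$, and no algorithm improves on the rate $T^{-1/4}$.

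Theorem~\ref{thm:index} will be derived from an exact formula, which is the main result of the paper. Introduce symbols $\omega_1,\ldots,\omega_n$, which stand for evaluations of $f_1,\ldots,f_n$ at the output. They are mutually incomparable, and $s\prec\omega_i$ for all $s\in\cO$. Put $\bO_i=\cO_i\cup\{\omega_i\}$ and $\bO=\cup_i\bO_i$. A {\em weighting} is a nonnegative vector $p=(p_e)_{e\in\bO}$ whose entries sum to one on each $\bO_i$. A family of vectors $(g_e)_{e\in\bO}$ in a Euclidean space is {\em admissible} if, for all $i\in\mathcal V$,
\begin{align}
\|g_e\|&\le G_i, && e\in\bO_i,\label{eq:a}\\
(g_e-g_{\omega_i})^\top g_s&=0, && e\in\cO_i,\ s\prec e,\label{eq:b}\\
(g_{\omega_1}+\cdots+g_{\omega_n})^\top g_s&=0, && s\in\cO,\label{eq:c}\\
(g_e-g_{\omega_i})^\top g_e&\le0, && e\in\cO_i \text{ proximal}.\label{eq:d}
\end{align}
Condition \eqref{eq:b} says that a new subgradient agrees with the agent's final one in all directions known so far. Condition \eqref{eq:c} says that the output looks optimal in all known directions. Define
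\begin{equation}\label{eq:theta}
\vartheta=\max_{g\ {\rm admissible}}\ \min_{p}\ \Big\|\sum_{e\in\bO}p_eg_e\Big\|.
\end{equation}
Equivalently, $\vartheta$ is the maximum of $\sum_i\beta_i$ subject to \eqref{eq:a}--\eqref{eq:d}, $\|u\|\le1$, and $g_e^\top u\ge\beta_i$ for all $i$ and $e\in\bO_i$. This is a semidefinite program in the Gram matrix of $u$ and the $g_e$, which has order $|\cO|+n+1$.

Call an algorithm {\em linear} if its inputs and output are
\begin{equation}\label{eq:linear}
q_e=\sum_{s\prec e}c_{es}g_s,\qquad \hat z=\sum_{s\in\cO}c_sg_s,
\end{equation}
where $g_s$ is the subgradient returned by $s$, and the scalars $c_{es},c_s$ and the proximal parameters $\gamma_e$ are fixed in advance.

\vspace{.05in}

\begin{theorem}\label{thm:exact}
For every schedule and all $G_1,\ldots,G_n,R>0$,
$$\err(\cS)=\frac{R\,\vartheta}{n}.$$
For every $\varepsilon>0$, some linear algorithm has error at most $\err(\cS)+\varepsilon$ in all dimensions.
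\end{theorem}

\vspace{.05in}

Thus, on a given schedule, function values, adaptive stepsizes, cutting-plane models, and randomization cannot improve the dimension-free guarantee at all. For one agent with $T$ subgradient operations, \eqref{eq:b} and \eqref{eq:c} make the $T+1$ vectors orthogonal, and the theorem returns the value $G_1R/\sqrt{T+1}$ of \cite{kelley}.

The next result splits $\vartheta$ into a computation term and a disagreement term. Write $G_e=G_i$ for $e\in\bO_i$. A {\em mass flow} is a solution of the push-sum recursion \eqref{eq:y}, for any column stochastic matrices supported on the graphs, started from any stochastic vector.\footnote{Its entries are nonnegative and add up to one.} Given a mass flow, set $y_e=y_i(t)$ for each operation $e\in\cO_i$ at time $t$, and let $(y_{\omega_1},\ldots,y_{\omega_n})$ be any stochastic vector. Let $\mathcal Y$ be the set of all vectors $(y_e)$ so obtained. With the convention $0/0=0$, define
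$$\kappa(p)=\min_{y\in\mathcal Y}\Big(\sum_{e\in\bO}\frac{G_e^2p_e^2}{y_e}\Big)^{1/2}.$$
Call orthogonal projections $(P_e)_{e\in\bO}$ on a Euclidean space {\em nested} if every $P_{\omega_i}$ is the identity and the range of $P_s$ lies in that of $P_e$ whenever $s\prec e$. Define
$$\rho(p)=\sup_{P\ {\rm nested},\ \|z\|\le1}\ \min_w\sum_{i=1}^nG_i\Big\|\sum_{e\in\bO_i}p_eP_ez-w\Big\|.$$
This is the largest disagreement among the agents' weighted averages when each operation sees only a projection of a common target $z$.

\vspace{.05in}

\begin{theorem}\label{thm:split}
If all operations are subgradient operations, then
$$\min_p\max\{\kappa(p),\rho(p)\}\le\vartheta\le\min_p\big(\kappa(p)+\rho(p)\big).$$
\end{theorem}

\vspace{.05in}

The two sides differ by a factor of at most two, for every $n$ and every schedule. The three theorems are proved below.

\subsection{Analysis}

For a weighting $p$, let $\vartheta(p)$ be the maximum of $\|\sum_ep_eg_e\|$ over admissible families. It is continuous in $p$ by \eqref{eq:a}. If $X$ is the Gram matrix of the family, then $\|\sum_ep_eg_e\|^2=p^\top Xp$, which is convex in $p$ and linear in $X$. The admissible Gram matrices form a compact convex set. The minimax theorem\footnote{If a continuous function is concave in $X$ on a compact convex set and convex in $c$ on a convex set, then $\inf_c\max_X=\max_X\inf_c$ \cite{sion}.} therefore gives
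\begin{equation}\label{eq:swap}
\vartheta=\min_p\vartheta(p).
\end{equation}

\begin{lemma}\label{lem:upper}
For every $\varepsilon>0$, some linear algorithm satisfies $n(f(\hat z)-f(z^*))\le R(\vartheta+2\varepsilon)$ on all instances.
\end{lemma}

\vspace{.05in}

{\bf Proof of Lemma~\ref{lem:upper}:}
By \eqref{eq:swap} and continuity, there is a weighting $p$ with positive entries and $\vartheta(p)\le\vartheta+\varepsilon$. Let $c$ collect the coefficients in \eqref{eq:linear} and the parameters $\gamma_e>0$. For any family $(g_e)$, define $q_e$ and $\hat z$ by \eqref{eq:linear}. Put $x_e=q_e$ for a subgradient operation and $x_e=q_e-\gamma_eg_e$ for a proximal operation. The quantity
\begin{align*}
\Lambda(X,c)=\;&R\Big\|\sum_{e\in\bO}p_eg_e\Big\|+\sum_{i}g_{\omega_i}^\top\hat z\\
&+\sum_i\sum_{e\in\cO_i}p_e(g_e-g_{\omega_i})^\top x_e
\end{align*}
depends on the family only through its Gram matrix $X$. It is concave in $X$ and affine in $c$.

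Let $X$ range over the compact convex set of Gram matrices satisfying \eqref{eq:a} alone. In $\Lambda$, the numbers $p_ec_{es}$, $c_s$, and $-p_e\gamma_e$ multiply the left sides of \eqref{eq:b}, \eqref{eq:c}, and \eqref{eq:d}, respectively. Since all $p_e>0$, the infimum of $\Lambda(X,c)$ over $c$ is $R\|\sum_ep_eg_e\|$ if $X$ is admissible and $-\infty$ otherwise. By the minimax theorem, there is $c$ with
\begin{equation}\label{eq:cert}
\max_X\Lambda(X,c)\le R(\vartheta+2\varepsilon).
\end{equation}

Run the linear algorithm with these coefficients. Let $g_e\in\partial f_i(x_e)$, $e\in\cO_i$, be the returned subgradients, and pick $g_{\omega_i}\in\partial f_i(\hat z)$. These vectors satisfy \eqref{eq:a}. For $e\in\cO_i$, two subgradient inequalities give
\begin{align*}
f_i(\hat z)-f_i(z^*)&\le g_{\omega_i}^\top(\hat z-x_e)+g_e^\top(x_e-z^*)\\
&=g_{\omega_i}^\top\hat z+(g_e-g_{\omega_i})^\top x_e-g_e^\top z^*.
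\end{align*}
For $e=\omega_i$, the last bound holds with the middle term omitted. Multiply by $p_e$, sum over $\bO$, and use $\|z^*\|\le R$. The result is $n(f(\hat z)-f(z^*))\le\Lambda(X,c)$, and \eqref{eq:cert} applies.
\hfill$\qed$

\vspace{.05in}

The same constraints produce functions on which no algorithm does better.

\vspace{.05in}

\begin{lemma}\label{lem:lower}
For every schedule, $\err(\cS)\ge R\vartheta/n$.
\end{lemma}

\vspace{.05in}

{\bf Proof of Lemma~\ref{lem:lower}:}
Let $N=|\cO|$ and $\bar G=\sum_iG_i$. Fix $\eta\in(0,1)$ and $\delta>0$, put $B=2R/\eta$, and choose $\tau\in(0,1/2)$ with $4\bar GB\tau<\delta$.

1) {\em The functions.} Take an admissible family in $\R^{N+n}$ attaining \eqref{eq:theta}. Any mutually orthogonal family satisfying \eqref{eq:a}, with $g_e=0$ on $\cO$, is admissible, so the maximum is over a nonempty set. We may assume $\vartheta>0$. Let $u$ be the unit vector in the direction of the point of least norm in the polytope $\{\sum_ep_eg_e\}$. Then
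$$\sum_i\min_{e\in\bO_i}g_e^\top u=\vartheta.$$
Embed these vectors in $\R^d$, and let $U$ be a uniformly random orthogonal matrix, independent of the seed. Set
$$\hat g_e=(1-\eta)Ug_e,\quad z^*=-RUu,\quad b_i=\max_{e\in\bO_i}\hat g_e^\top z^*.$$
The numbers $b_i$ do not depend on $U$, and $b_i\ge-G_iR$. Let $r(e)\in\{1,\ldots,N+1\}$ be the position of $e$ in the totally ordered set $\bO_i$ containing it. Define
\begin{align*}
\ell_e(z)&=\hat g_e^\top z-\delta r(e),\\
\psi_i(z)&=\max\{b_i,\ G_i(\|z\|-2R)\},\\
f_i(z)&=\max\Big\{\psi_i(z),\ \max_{e\in\bO_i}\ell_e(z)\Big\}.
\end{align*}
Subgradient operations return the subgradient of least norm. Each $f_i$ is convex and $G_i$-Lipschitz, and takes its minimum value $b_i$ at $z^*$. Thus $z^*$ minimizes $f$, and
\begin{equation}\label{eq:opt}
nf(z^*)=-(1-\eta)R\vartheta.
\end{equation}

2) {\em An auxiliary run.} Run any given algorithm, but answer each $e\in\cO_i$ using the truncated function
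$$f_e=\max\Big\{\psi_i,\ \max_{s\in\cO_i,\,s\preceq e}\ell_s\Big\}.$$
Denote the input point by $q_e$ and the returned point by $x_e$, and put $q_{\omega_1}=\hat z$. By induction along $\prec$, each $q_e$ is a function of the seed and $(\hat g_s)_{s\prec e}$.

Let $V_e$ be the span of $(\hat g_s)_{s\prec e}$. Let $Z_e$ be the orthogonal complement of $V_e$ within the span of all the $\hat g_s$, $s\in\bO$, and let $\Pi_e$ be the projection onto $Z_e$. Write $q_e^\perp$ for the component of $q_e$ orthogonal to $V_e$. Given the seed and $(\hat g_s)_{s\prec e}$, the space $Z_e$ is a uniformly random subspace of $V_e^\perp$, of dimension at most $N+n$. Hence the conditional mean of $\|\Pi_eq_e\|^2$ is at most $\frac{N+n}{d-N}\|q_e^\perp\|^2$. By Markov's inequality, the event
\begin{equation}\label{eq:good}
\|\Pi_eq_e\|\le\tau\|q_e^\perp\|\quad\text{for all }e\in\cO\cup\{\omega_1\}
\end{equation}
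has probability at least $1-\frac{(N+1)(N+n)}{(d-N)\tau^2}$.

3) {\em The true run.} Assume \eqref{eq:good}. We claim that $\ell_{e'}(x_e)<f_e(x_e)$ whenever $e\in\cO_i$, $e'\in\bO_i$, and $e\prec e'$. If $\|x_e\|>B$, this follows from
$$\ell_{e'}(x_e)<(1-\eta)G_i\|x_e\|<G_i(\|x_e\|-2R).$$
Suppose that $\|x_e\|\le B$. Every subgradient of $\psi_i$ at $x_e$ is a nonnegative multiple of $x_e$. For a proximal operation, the optimality condition therefore yields
\begin{equation}\label{eq:xe}
x_e=\theta q_e-\sum_{s\in\cO_i,\,s\preceq e}\theta_s\hat g_s
\end{equation}
with $\theta\in(0,1]$ and all $\theta_s\ge0$. For a subgradient operation, \eqref{eq:xe} holds with $\theta=1$ and all $\theta_s=0$. Projecting \eqref{eq:xe} onto $(V_e+Z_e)^\perp$ and using \eqref{eq:good} gives $\theta\sqrt{1-\tau^2}\|q_e^\perp\|\le B$, so $\theta\|q_e^\perp\|\le2B$.

Let $a=\hat g_{e'}-\hat g_e$. By \eqref{eq:b}, $\hat g_{e'}-\hat g_{\omega_i}$ is orthogonal to $\hat g_s$ for all $s\preceq e$, and $\hat g_e-\hat g_{\omega_i}$ is orthogonal to $\hat g_s$ for all $s\prec e$. Hence $a\in Z_e$ and $a^\top\hat g_e=(\hat g_{\omega_i}-\hat g_e)^\top\hat g_e$. For proximal $e$, the latter is nonnegative by \eqref{eq:d}. In both cases,
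$$a^\top x_e\le\theta a^\top q_e\le2G_i\tau\theta\|q_e^\perp\|\le4G_iB\tau<\delta.$$
Since $r(e')\ge r(e)+1$, we obtain $\ell_{e'}(x_e)<\ell_e(x_e)$, which proves the claim.

It follows that $f_i=f_e$ in a neighborhood of $x_e$, so both functions give the same result for operation $e$. By induction, the true and auxiliary runs coincide on the event \eqref{eq:good}.

4) {\em The output.} If $\|\hat z\|\ge2R$, then $f(\hat z)\ge0$. Otherwise, note that $\sum_i\hat g_{\omega_i}\in Z_{\omega_1}$ by \eqref{eq:c}. On the event \eqref{eq:good},
\begin{align*}
nf(\hat z)\ge\sum_i\ell_{\omega_i}(\hat z)&\ge-2R\bar G\tau-n(N+1)\delta\\
&\ge-n(N+2)\delta.
\end{align*}
By \eqref{eq:opt}, the error on this event is at least $(1-\eta)R\vartheta/n-(N+2)\delta$, and it is nonnegative elsewhere. For some fixed $U$, the expected error is at least its average over $U$. Letting $d\to\infty$ and then $\eta,\delta\to0$ proves the lemma.
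\hfill$\qed$

\vspace{.05in}

{\bf Proof of Theorem~\ref{thm:exact}:}
Combine Lemmas~\ref{lem:upper} and \ref{lem:lower}. The coefficients in Lemma~\ref{lem:upper} do not depend on $d$.
\hfill$\qed$

\vspace{.05in}

From now on, all operations are subgradient operations. The next lemma explains why push-sum masses appear in a bound on all algorithms.

\vspace{.05in}

\begin{lemma}\label{lem:flow}
The number $\kappa(p)$ is the maximum of $\|\sum_ep_ev_e\|$ over all families with $\|v_e\|\le G_e$ and $v_s^\top v_e=0$ whenever $s\prec e$.
\end{lemma}

\vspace{.05in}

{\bf Proof of Lemma~\ref{lem:flow}:}
Call a subset of $\bO$ a {\em route} if, for some walk $v$, it consists of the operations in $\cO$ performed by agent $v(t)$ at time $t$, for all $t$, together with one symbol $\omega_i$. Every route is a chain of $\prec$, and every chain lies in a route. A mass flow lists the marginal distributions of a Markov chain with transition matrices $W(t)$. Conversely, the marginals of any random walk form a mass flow, with its one-step conditional probabilities as weights. Thus $\mathcal Y$ is the convex hull of the indicator vectors of routes.

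Let $(v_e)$ be as in the statement and $\|u\|=1$. Bessel's inequality on each route gives $\sum_ey_e(v_e^\top u)^2/G_e^2\le1$ for all $y\in\mathcal Y$. By the Cauchy--Schwarz inequality, $\sum_ep_ev_e^\top u\le\kappa(p)$.

For the converse, let $y$ attain $\kappa=\kappa(p)$. Set $a_e=(G_ep_e/y_e)^2$, with $a_e=0$ if $p_e=0$. First-order optimality gives
$$\sum_ea_ey'_e\le\sum_ea_ey_e=\kappa^2,\qquad y'\in\mathcal Y.$$
So the sum of the $a_e$ over any chain is at most $\kappa^2$. Let $A_e$ be the largest such sum over chains ending at $e$. The intervals $I_e=(A_e-a_e,A_e]$ lie in $[0,\kappa^2]$, and $I_s\cap I_e=\emptyset$ if $s\prec e$. In $L^2[0,\kappa^2]$, let $v_e$ be $G_e/\sqrt{a_e}$ times the indicator of $I_e$, with $v_e=0$ if $a_e=0$. This finite family has the required properties. The inner product of $\sum_ep_ev_e$ with the constant function $1/\kappa$, which has unit norm, is $\sum_ep_eG_e\sqrt{a_e}/\kappa=\kappa$.
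\hfill$\qed$

\vspace{.05in}

{\bf Proof of Theorem~\ref{thm:split}:}
By \eqref{eq:swap}, it suffices to prove that, for every $p$,
\begin{equation}\label{eq:sandwich}
\max\{\kappa(p),\rho(p)\}\le\vartheta(p)\le\kappa(p)+\rho(p).
\end{equation}
Call $(\lambda_1,\ldots,\lambda_n)$ {\em balanced} if $\sum_i\lambda_i=0$ and $\|\lambda_i\|\le G_i$. By the minimax theorem, $\min_w\sum_iG_i\|a_i-w\|$ is the maximum of $\sum_i\lambda_i^\top a_i$ over balanced vectors. Consequently,
\begin{equation}\label{eq:rho}
\rho(p)=\sup\Big\|\sum_i\sum_{e\in\bO_i}p_eP_e\lambda_i\Big\|,
\end{equation}
where the supremum is over nested projections and balanced vectors.

The families in Lemma~\ref{lem:flow} are admissible. So are the families $g_e=P_e\lambda_i$ in \eqref{eq:rho}, because $g_e-g_{\omega_i}=(P_e-I)\lambda_i$ is orthogonal to the range of $P_e$ and $\sum_ig_{\omega_i}=0$. This proves the first inequality in \eqref{eq:sandwich}.

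Now take any admissible family. Let $P_e$ be the projection onto the span of $(g_s)_{s\prec e}$. These projections are nested on the span of $(g_s)_{s\in\cO}$. The vectors $\lambda_i=P_{\omega_i}g_{\omega_i}$ lie in that span and are balanced by \eqref{eq:a} and \eqref{eq:c}. By \eqref{eq:b},
$$g_e=P_e\lambda_i+v_e,\quad v_e=(I-P_e)g_e,\qquad e\in\bO_i.$$
If $s\prec e$, then $v_s$ lies in the range of $P_e$, so $v_s^\top v_e=0$. Lemma~\ref{lem:flow} and \eqref{eq:rho} now give the second inequality.
\hfill$\qed$

\vspace{.05in}

Two estimates of $\rho$ remain to be established. For $C\subset\cO$, let $p_i(C)$ be the total weight of $C\cap\cO_i$. Call $C$ a {\em cut} if $s\prec e$ and $e\in C$ imply $s\in C$.

\vspace{.05in}

\begin{lemma}\label{lem:rho}
Let $p$ be a weighting.
\begin{itemize}
\item[1)] For every cut $C$ and all $i,j\in\mathcal V$,
$$\rho(p)\ge\min\{G_i,G_j\}\,|p_i(C)-p_j(C)|.$$
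\item[2)] Let $F_1,\ldots,F_K\subset\cO$ be such that every element of $F_k$ precedes every element of $F_{k+1}$. If $p_i(F_k)=1/K$ for all $i$ and $k$, then $\rho(p)\le\sum_iG_i/K$.
\end{itemize}
\end{lemma}

\vspace{.05in}

{\bf Proof of Lemma~\ref{lem:rho}:}
For 1), work on the real line with $z=1$. Take $P_e=0$ for $e\in C$ and $P_e=1$ otherwise, and apply the triangle inequality to the terms of agents $i$ and $j$.

For 2), fix nested projections and $\|z\|\le1$. Let $Q_0=0$, and let $Q_k$ project onto the sum of the ranges of the $P_e$, $e\in F_k$. For $e\in F_k$, the range of $P_e$ lies between those of $Q_{k-1}$ and $Q_k$. With $w=\frac1K\sum_{k=1}^KQ_{k-1}z$,
$$\sum_{e\in\bO_i}p_eP_ez-w=\sum_{k=1}^K\sum_{e\in F_k\cap\cO_i}p_e(P_e-Q_{k-1})z.$$
The $k$th inner sum lies in the range of $Q_k-Q_{k-1}$ and has norm at most $\|(Q_k-Q_{k-1})z\|/K$. These ranges are mutually orthogonal, so the whole sum has norm at most $1/K$.
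\hfill$\qed$

\vspace{.05in}

{\bf Proof of Theorem~\ref{thm:index}:}
1) {\em Upper bound.} Let $h\ge1$. In each of $h$ disjoint $h$-rounds, give weight $1/h^2$ to the first $h$ operations of each agent. The constant mass flow $y_i(t)=1/n$, obtained with $W(t)=I$, shows that $\kappa(p)\le nG/h$. Lemma~\ref{lem:rho} gives $\rho(p)\le nG/h$. Theorems~\ref{thm:exact} and \ref{thm:split} then yield $\err(\cS)\le2GR/h$.

2) {\em Lower bound.} Let $p$ attain \eqref{eq:swap}, and put $\delta=\vartheta/G$ and $m=h+1$. By \eqref{eq:sandwich}, Lemma~\ref{lem:rho}, and $y_e\le1$,
\begin{equation}\label{eq:two}
\sum_{e\in\bO}p_e^2\le\delta^2,\qquad|p_i(C)-p_j(C)|\le\delta
\end{equation}
for all cuts $C$ and all $i,j$. Let $C_t$ be the cut of operations performed before time $t$, and let $M(t)=\max_ip_i(C_t)$.

Starting from $a=0$, form $m$-rounds greedily. Let $b\ge a$ be the first time by the end of which every agent has performed $m$ operations since time $a$. Let $c>b$ be the first time such that walks join all agents at time $b$ to all agents at time $c$. Then restart from $c$. If $b$ does not exist within the horizon, put $b=c=T$, and if only $c$ does not exist, put $c=T$. At most $h$ of the resulting intervals are $m$-rounds, so there are at most $m$ intervals.

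Consider one of them. Some agent performs fewer than $m$ operations during the times $a,\ldots,b-1$. If $\pi$ is their total weight, then \eqref{eq:two} gives $M(b)\le M(a)+\pi+\delta$.

If $b<c$, there are agents $i\ne j$ such that no walk has $v(b)=i$ and $v(c-1)=j$. Let $C$ be the smallest cut containing $C_b$ and $C_c\cap\cO_j$. It contains no operation of agent $i$ at time $b$ or later. Hence
$$p_j(C_c)\le p_j(C)\le p_i(C)+\delta\le M(b)+\delta,$$
and $M(c)\le M(b)+2\delta$. In all cases, $M(c)\le M(a)+\pi+3\delta$.

The terms $\pi$ of all intervals involve at most $m^2$ distinct operations. By \eqref{eq:two} and the Cauchy--Schwarz inequality, they sum to at most $m\delta$. Therefore $M(T)\le4m\delta$. On the other hand, $M(T)\ge1-p_{\omega_1}\ge1-\delta$. Thus $\delta\ge1/(5m)$, and Theorem~\ref{thm:exact} gives the lower bound.

3) {\em Unknown schedules.} Consider the schedule with $K$ steps, complete graphs, and $K$ operations per agent per step. By part 1) and Theorem~\ref{thm:exact}, it has a linear algorithm with error at most $3GR/K$. Let the agents emulate these algorithms successively for $K=1,2,4,\ldots$. Each agent forwards all results it knows, and it starts an emulated step once it has all results of the previous one. The output is that of the last run whose results have all reached the designated agent.

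While $K\le h$, each $h$-round completes at least one further emulated step. So the run for the largest power of two $K$ with $2K-1\le h$ is completed. Since this $K$ exceeds $h/4$, the error is at most $12GR/h$.
\hfill$\qed$

\subsection{A Special Case}

Suppose that $\mathbb G(t)$ and $m_i(t)$ have period $L$, the union of the graphs over a period is strongly connected, and every agent operates at least once per period. For an $L$-periodic mass flow, let
$$Y_i=\sum_{t=0}^{L-1}m_i(t)y_i(t),$$
which counts the operations of agent $i$ in one period, each weighted by the mass the agent holds. Let $\Gamma$ be the minimum of $(\sum_iG_i^2/Y_i)^{1/2}$ over all $L$-periodic mass flows. This is a convex problem in the arc flows $w_{ij}(t)y_j(t)$, and it determines the leading constant.

\vspace{.05in}

\begin{theorem}\label{thm:periodic}
If $\cS_K$ consists of $K$ periods, then
$$\lim_{K\to\infty}\sqrt K\,\err(\cS_K)=\frac{R\,\Gamma}{n}.$$
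\end{theorem}

\vspace{.05in}

{\bf Proof of Theorem~\ref{thm:periodic}:}
For each $K$, take $p$ attaining \eqref{eq:swap} and $y$ attaining $\kappa(p)$. For $0\le t<L$, let $\bar y_i(t)$ be the average of $y_i(kL+t)$ over the $K$ periods. The Cauchy--Schwarz inequality gives $\sum_{e\in\bO_i}p_e^2/y_e\ge1/\sum_{e\in\bO_i}y_e$. Hence, by \eqref{eq:sandwich},
$$K\vartheta^2\ge\sum_i\frac{G_i^2}{1/K+\sum_{t<L}m_i(t)\bar y_i(t)}.$$
The averaged arc flows conserve mass within a period exactly, and from the end of a period to its beginning up to $1/K$. Each of their limit points thus defines a periodic mass flow. It follows that $\liminf_KK\vartheta^2\ge\Gamma^2$.

Conversely, take a periodic mass flow attaining $\Gamma$. Let $D=\lceil K^{1/4}\rceil$, and form $J=\lfloor K/(D+n)\rfloor$ consecutive blocks of $D+n$ periods. For an operation $e$ of agent $i$ in the first $D$ periods of a block, put $p_e=y_e/(JDY_i)$. Give all other elements weight zero. Then $\kappa(p)^2\le\Gamma^2/(JD)$.

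In each period, the set of agents reached by walks from a given agent grows until it equals $\mathcal V$. So the last $n$ periods of a block join all pairs of agents, and Lemma~\ref{lem:rho} gives $\rho(p)\le\sum_iG_i/J$. Since $JD/K\to1$ and $\sqrt K/J\to0$, Theorem~\ref{thm:split} gives $\limsup_K\sqrt K\vartheta\le\Gamma$. Theorem~\ref{thm:exact} finishes the proof.
\hfill$\qed$

\vspace{.05in}

Suppose first that agent $i$ performs $m_i$ operations at every step. Then $\sum_iY_i/m_i=L$, and every such nonnegative vector $(Y_i)$ is obtained with $W(t)=I$. Minimizing gives
$$\err(\cS_K)\sim\frac Rn\sum_{i=1}^n\frac{G_i}{\sqrt{m_iT}},\qquad T=KL.$$
So the optimal error is asymptotically the average of the agents' single-agent optimal errors. This gives the sharp constant for unequal computing speeds, whose analysis was suggested as an extension in \cite{scaman}.

Next, let $L=2$ and $G_i=G$, fix the graph, and let each agent operate either at the even times or at the odd times. If all agents make the same choice, then $\sum_iY_i=1$ and $\Gamma=nG$. On a directed cycle of even length with alternating choices, the mass can follow the active agents. Then $Y_i=2/n$, which is optimal because $\sum_iY_i\le2$, and $\Gamma=nG/\sqrt2$. With the same graph and the same numbers of operations, this heterogeneous order asymptotically beats every algorithm for the common order by the factor $\sqrt2$.

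The gain depends on the graph. On a bidirectional star, no mass can pass between two leaves in one step. The $Y_i$ of the leaves then sum to at most one, so $\Gamma\ge(n-1)G$ for all choices of the agents.

\section{Conclusion}

For every order of subgradient, proximal, and communication operations over time-varying directed graphs, the optimal dimension-free error has been identified with the value of a semidefinite program. For a fixed number of agents using subgradients, it is inversely proportional to the index of the schedule up to constant factors. For periodic schedules, its leading constant is set by an optimal push-sum mass flow.

The linear algorithms in Theorem~\ref{thm:exact} depend on the schedule and may forward all past subgradients. It remains open how closely their error can be matched on every schedule with a bounded number of vectors per message. The lower bounds use high dimension and a schedule fixed before the functions are chosen. Exact formulas for randomly drawn schedules, for a fixed dimension, and for smooth costs are further open problems.

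\end{document}
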